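# Gradient Descent Rarely Has an Exact Modified Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

The discrete steps of gradient descent change which minimum an overparameterized model finds. Barrett and Dherin explained this change, to first order in the learning rate $h$, by gradient flow on a modified loss. We ask whether some loss explains it exactly, by sending each initialization to the same minimum as gradient descent. For least squares with $m$ parameters and $n$ data points we find a sharp threshold. If $m=n+1$, such a loss exists near every stable regular minimum. If $m\ge n+2$, there is generically none, however it is allowed to depend on the model, the data and $h$. In particular there is none, on almost every dataset, for sigmoid networks of any depth or for two-layer softplus, GELU and SiLU networks, provided the width is at least $2n$. We also determine how close a loss can come. A closed-form resummation of implicit gradient regularization predicts the selected minimum with error $O(h^2\delta^3)$ at every stable learning rate, where $\delta$ is the initial distance to the minima. In general, no loss improves either exponent.

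## 1 Introduction

The loss surface of an overparameterized model has a flat floor: a whole manifold of parameters that fit the data. An optimizer has to choose one point on it, and the choice made by gradient descent depends on the learning rate. Barrett and Dherin (2021) traced this dependence to *implicit gradient regularization* (IGR). They showed that gradient descent on a loss $E$ follows the gradient flow of
$$\widetilde E=E+\tfrac h4\|\nabla E\|^2$$
up to terms of order $h^2$. The modified loss has the same interpolating minima as $E$, but its flow reaches a different one.

It is natural to read $\widetilde E$ as the beginning of a true loss, whose flow would reach exactly the minimum found by gradient descent. Later terms of the backward error series need not be gradients, but this does not settle the matter, since a flow can take another path at another speed and still end at the same point. We therefore ask about the end point alone. *Is the minimum selected by gradient descent the minimum selected by the gradient flow of some loss?*

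Our main idea is to study the directions orthogonal to the basins of gradient descent. Such a loss would have to be constant along them. We show that, once the manifold of minima has dimension at least two, the Lie brackets of these directions generically span the whole parameter space. The loss would then be constant.

We begin with a resummed modified loss that is accurate at all stable learning rates (Theorem 3.1). Next, we compute the obstruction to improving it (Theorem 4.2) and establish the threshold (Proposition 4.1 and Theorem 4.4). We then apply these results to the two-parameter model of Barrett and Dherin, which has an exact modified loss but loses it when a bias is added. Finally, we treat neural networks (Theorem 6.1).

## 2 The minimum selected by gradient descent

Let $r:\mathbb R^m\to\mathbb R^n$, with $m>n$, be a real analytic map from parameters to residuals, and put
$$E=\tfrac12\|r\|^2,\qquad G(\theta)=\theta-h\nabla E(\theta).$$
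A point $p$ is a *regular minimum* if $r(p)=0$ and $Dr(p)$ has rank $n$. Near $p$, the minima then form a manifold $M$ of dimension $m-n$. We write $\delta(\theta)$ for the distance to $M$, and $\lambda(p)$ for the sharpness, which is the largest eigenvalue of $\nabla^2E(p)$. The minimum is *stable* if $h\lambda(p)<2$.

From now on $p$ is a stable regular minimum. Near $p$, the limit map $\Pi=\lim_k G^k$ is an analytic submersion onto $M$ (Lemma A.1). Its fibers are the *basins* of gradient descent.

**Definition.** *A $C^2$ function $F$ is an exact modified loss at $p$ if, for every $\theta$ near $p$, the solution of $\dot\theta=-\nabla F$ starting at $\theta$ converges to $\Pi(\theta)$.*

Points on one flow line have the same limit, so an exact modified loss satisfies
$$D\Pi\,\nabla F=0\quad\text{near }p. \tag{1}$$

For approximation we use *admissible* functions. These are smooth, vanish on $M$ together with their gradient, and have a Hessian that is positive definite normal to $M$. Near $p$, the gradient flow $\theta_T$ of an admissible $F$ converges exponentially to a point $\Pi^F(\theta)\in M$. Differentiating $\Pi(\theta_T)$ in the time $T$ gives
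$$\Pi^F(\theta)-\Pi(\theta)=-\int_0^\infty (D\Pi\,\nabla F)(\theta_T)\,dT. \tag{2}$$

We call a vector *horizontal* if it is orthogonal to the basin through its base point. The horizontal vectors are spanned by the gradients of the $m$ components of $\Pi$. We say that the model is *obstructed at $p$* if these gradients and their iterated Lie brackets span $\mathbb R^m$ at points arbitrarily close to $p$.

**Lemma 2.1.** *If the model is obstructed at $p$, every $C^2$ solution of (1) is constant near $p$. In particular, there is no exact modified loss at $p$.*

*Proof.* Some determinant of $m$ of these fields is not identically zero on a ball around $p$. It is analytic, so it is nonzero on a dense subset of the ball. Equation 1 says that $XF=0$ for every horizontal field $X$, and $XF=YF=0$ implies $[X,Y]F=0$. Hence $\nabla F$ vanishes on a dense set near $p$, and $F$ is constant there. Its flow does not move, whereas $\Pi(\theta)\ne\theta$ off $M$. ∎

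We make three observations. 1) The definition places no condition on the path or its speed, and $F$ may depend arbitrarily on $r$ and $h$. 2) An obstruction at a single minimum rules out a globally exact modified loss. 3) A model that is obstructed at minima arbitrarily close to $p$ is obstructed at $p$.

## 3 A resummed modified loss

In this section, we replace $\widetilde E$ by the upper Moreau envelope of the loss,
$$U(\eta)=\max_\theta\Big[E(\theta)-\frac{\|\theta-\eta\|^2}{h}\Big], \tag{3}$$
where the maximum is taken over a small fixed ball around $p$.

**Theorem 3.1.** *Let $h_0\lambda(p)<2$. There are a neighborhood of $p$ and a constant $C$ such that, for all $0<h\le h_0$, the function $U$ is analytic and admissible on this neighborhood and satisfies*
$$\|\Pi^U(\theta)-\Pi(\theta)\|\le Ch^2\delta(\theta)^3 .$$
*Moreover, $U=E+\frac h4\|\nabla E\|^2+O(h^2)$, and gradient descent on $E$ is exactly the implicit midpoint rule for the gradient flow of $U$.*

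*Proof.* Choose the ball so that $\frac{h_0}2\nabla^2E\preceq(1-\epsilon)I$ on it, for some $\epsilon>0$. The function maximized in (3) is then strictly concave. The map
$$\theta\mapsto\eta=\theta-\tfrac h2\nabla E(\theta)$$
is strongly monotone and bi-Lipschitz, uniformly in $h$, and it fixes $M$. Its image therefore contains a fixed ball around $p$, on which its analytic inverse gives the maximizer. Writing $H=\nabla^2E(\theta)$, we obtain
$$U(\eta)=E(\theta)-\tfrac h4\|\nabla E(\theta)\|^2,\qquad \nabla U(\eta)=\nabla E(\theta),\qquad \nabla^2U(\eta)=H\big(I-\tfrac h2H\big)^{-1}. \tag{4}$$
This gives admissibility. Substituting $\theta=\eta+\frac h2\nabla E(\eta)+O(h^2)$ gives the expansion in $h$.

Put $u=\nabla U(\eta)$. Then $\theta=\eta+\frac h2u$ and $G(\theta)=\eta-\frac h2u$, which is the midpoint rule. Since $\Pi\circ G=\Pi$, we have $\Pi(\eta+\frac h2u)=\Pi(\eta-\frac h2u)$. The even terms of the two Taylor expansions cancel, leaving
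$$D\Pi\,\nabla U=-\frac{h^2}{24}D^3\Pi[\nabla U,\nabla U,\nabla U]+O(\delta^5). \tag{5}$$
Stopping the expansions at the third-order remainder and using Lemma A.1 gives $\|D\Pi\,\nabla U\|\le C'h^2\|\nabla U\|^3$, with $C'$ independent of $h$.

By (4) and $E(\eta)\le U(\eta)\le E(\theta)$, both $U$ and $\|\nabla U\|^2$ are comparable to $\delta^2$, uniformly in $h$. So $U$ decays along its flow at a uniform exponential rate, and the path has length $O(\delta)$. The integral of $\|\nabla U\|^2$ along the flow equals the initial value of $U$. Hence
$$\int_0^\infty\|\nabla U\|^3\,dT\le \sup_T\|\nabla U(\theta_T)\|\cdot U(\theta_0)=O(\delta^3),$$
and (2) finishes the proof. ∎

**Remark 3.2.** For one data point, Equation A.4 gives, with $\nabla_M$ the gradient along $M$,
$$\Pi-\Pi^E=\tfrac{\delta^2}4\nabla_M\log\big(1-\tfrac{h\lambda}2\big)+O(\delta^3),\qquad 
\Pi-\Pi^{\widetilde E}=\tfrac{\delta^2}4\nabla_M\log\big(1-\tfrac{h^2\lambda^2}4\big)+O(\delta^3).$$
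The first displacement points toward flatter minima. The second shows that IGR leaves an error of order $\delta^2$, whose coefficient blows up at the edge of stability. The resummed loss removes this term, including in the range $1<h\lambda<2$ where the iterates oscillate across $M$.

## 4 The obstruction to an exact modified loss

When the minima form a curve, the remaining error can be removed.

**Proposition 4.1.** *If $m=n+1$, there is an analytic exact modified loss at every stable regular minimum.*

*Proof.* Let $X$ be the horizontal field that $D\Pi$ maps to a unit tangent field of $M$. It is tangent to $M$ and transverse to the basin $\mathcal B=\Pi^{-1}(p)$. Set $F=E$ on $\mathcal B$, and extend $F$ to be constant along the flow lines of $X$. The restriction of $E$ to $\mathcal B$ has a nondegenerate minimum at $p$, and the flow line through $p$ is $M$. So $F$ is admissible. Since $X$ spans the horizontal space, (1) holds, and (2) gives $\Pi^F=\Pi$. ∎

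In higher dimensions this construction may depend on the path along which $F$ is extended. For one data point we can compute the leading dependence. On $M$, define two functions and a one-form,
$$\lambda=\|\nabla r\|^2,\qquad \chi=D^2r[\nabla r,\nabla r],\qquad \tau=D^3r[\nabla r,\nabla r,\,\cdot\,].$$
With $s=h\lambda$ and $Q=s^2-3s+3>0$, define the two-form
$$\Omega=2(2-s)Q\,d\tau+h(5s^2-17s+15)\,d\lambda\wedge\tau-h(3s^2-7s+3)\,d\lambda\wedge d\chi . \tag{6}$$

**Theorem 4.2.** *Let $n=1$.*

*(a) If $\Omega(p)\ne0$, the model is obstructed at $p$.*

*(b) Suppose that $d\tau(p)\neq0$, and let $V$ be a small neighborhood of $p$ in $M$. There is $c>0$ such that, for all sufficiently small $h$ and every $F$ that is admissible along $V$,*
$$\sup_{q\in V}\ \limsup_{\theta\to q}\frac{\|\Pi^F(\theta)-\Pi(\theta)\|}{\delta(\theta)^3}\ \ge\ ch^2 .$$

The proof is in Appendices A.2 and A.3. Part (b) assumes no bound on the derivatives of $F$. Its hypothesis holds for a two-neuron network (Section 6), so both exponents in Theorem 3.1 are optimal.

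For many data points we avoid an explicit formula by showing that one obstructed example suffices.

**Lemma 4.3.** *Fix $m$, $n$ and $h$, and let $r^0$ be obstructed at a stable regular minimum $p^0$. There is a polynomial $\mathcal P$ in finitely many derivatives of the residual map at a point, nonzero for $(r^0,p^0)$, such that every model is obstructed at each stable regular minimum where $\mathcal P\ne0$.*

*Proof.* Choose a determinant $\Delta$ of iterated brackets that is not identically zero for $r^0$. By analyticity, some derivative $\partial^\alpha\Delta(p^0)$ is nonzero. For any model, $\partial^\alpha\Delta(p)$ is a fixed polynomial in the derivatives of $\Pi$ at $p$ up to some order $j$.

Let $\mathcal T$ be the linear operator $\varphi\mapsto\varphi\circ G$ on Taylor polynomials of degree at most $j$ at $p$. Its entries are polynomials in the derivatives of $r$ at $p$. By Lemma A.1, the powers $\mathcal T^k$ converge to the operator $\mathcal T^\infty:\varphi\mapsto\varphi\circ\Pi$, which is a projection of rank $\mu=\binom{m-n+j}{j}$. Convergence of the powers implies that $1$ is a semisimple eigenvalue of $\mathcal T$ and that $\mathcal T^\infty$ is its spectral projection. Therefore
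$$\mathcal T^\infty=\frac{g(\mathcal T)}{g(1)},\qquad g(z)=\frac{\det(zI-\mathcal T)}{(z-1)^\mu},\qquad g(1)\neq0 .$$
The coefficients of $g$ come from division by a fixed monic polynomial, so they are polynomials in the entries of $\mathcal T$. Hence $\partial^\alpha\Delta(p)=\mathcal P/g(1)^l$ for a fixed polynomial $\mathcal P$ and a fixed integer $l$. Where $\mathcal P\neq0$, the determinant $\Delta$ does not vanish identically near $p$. ∎

**Theorem 4.4.** *Let $m\ge n+2$ and $h>0$. There is a nonzero polynomial $\mathcal P$ in finitely many derivatives of $r$ at $p$ such that no exact modified loss exists at any stable regular minimum where $\mathcal P\ne0$.*

This follows from Lemmas 2.1 and 4.3 and the example in Appendix A.4. The exceptional Taylor coefficients lie in a closed set of measure zero.

## 5 Exact modified losses in small linear models

We first consider the two-parameter model of Barrett and Dherin, $r=abx-y$. Here $m=n+1$, so by Proposition 4.1 it has an exact modified loss at every stable regular minimum.

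Now take $x=1$ and add a bias, so that $r=ab+c-y$. In the coordinates $(a,b)$ on $M$ we have $\lambda=1+a^2+b^2$, $\chi=2ab$ and $\tau=0$. Thus
$$\Omega=-4h(3s^2-7s+3)(a^2-b^2)\,da\wedge db .$$
This is nonzero on a dense subset of $M$. The model has no exact modified loss at any stable minimum, for any learning rate.

Depth has the same effect. Let $r=a_1\cdots a_L-1$ with $L\ge3$, and put $\Sigma_j=\sum_ia_i^{-2j}$. On $M$ we have $\nabla r=(1/a_i)_i$ and $\sum_i da_i/a_i=0$, which gives
$$\lambda=\Sigma_1,\qquad\chi=\Sigma_1^2-\Sigma_2,\qquad\tau=\Sigma_1\,d\Sigma_1-\tfrac12d\Sigma_2,$$
$$\Omega=\tfrac h2(s^2+3s-9)\,d\Sigma_1\wedge d\Sigma_2 .$$
By the Vandermonde determinant, $d\Sigma_1\wedge d\Sigma_2\ne0$ on $M$ wherever three of the $a_i^2$ are distinct. So $\Omega$ is again nonzero on a dense set, and the same conclusion holds.

## 6 Exact modified losses in deep neural networks

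Next, we consider a fully connected network $f_\theta$ with activation $\sigma$ and a scalar linear output without bias. All weights and hidden biases are trained, and $r_i=f_\theta(x_i)-y_i$.

**Theorem 6.1.** *Suppose that the input dimension is at least two, that every hidden layer has at least $2n$ neurons, and that one of the following holds:*

*(i) there is one hidden layer, and $\sigma\not\equiv0$ is real analytic and tends to zero at $-\infty$ together with each of its derivatives;*

*(ii) there are one or more hidden layers, and $\sigma$ is the logistic sigmoid.*

*Fix $h>0$. For Lebesgue-almost every dataset $(x_i,y_i)_{i\le n}$, every interpolating minimum is regular, and there is no exact modified loss at any stable one.*

Case (i) includes softplus, GELU and SiLU.

*Proof.* We begin with two neurons. The function $\sigma$ is not affine, so the zeros of $\sigma\sigma'\sigma''$ are isolated. Choose $b$ with $(\sigma\sigma'\sigma'')(b)\neq0$ and $h\sigma(b)^2<1$. Put $\phi(u)=\sigma(b+\sqrt2u)$, and consider the residual
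$$a_1\phi(u_1)+a_2\phi(u_2). \tag{7}$$
The origin is a regular minimum. It is stable because $\lambda=2\sigma(b)^2$, and its tangent space is $da_1+da_2=0$. Direct differentiation gives
$$\chi=2\sum_l a_l(\phi\phi'^2)(u_l)+O(|a|^3),\qquad \tau=2\sum_la_l(\phi\phi'\phi'')(u_l)\,du_l+O(|a|^2).$$
At the origin, $\tau$ and $d\chi$ therefore vanish on the tangent space, while
$$d\tau(\partial_{a_1}-\partial_{a_2},\partial_{u_1})=2(\phi\phi'\phi'')(0)\ne0 .$$
So $\Omega=2(2-s)Q\,d\tau\neq0$, and (7) is obstructed by Theorem 4.2.

Let $r^0$ consist of $n$ copies of (7) with separate parameters, together with unused parameters that bring the total to $m$. Its limit map is a product, so $r^0$ is obstructed at the origin.

Next, we realize $r^0$ as a limit of networks. Choose distinct unit vectors $x_1,\dots,x_n$ and a large number $K$. In case (i), give neurons $2i-1$ and $2i$ the preactivation
$$b+K(x_i\cdot x-1).$$
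Give any spare neurons the preactivation $-K$, and set all output weights to zero. Neurons $2i-1$ and $2i$ have preactivation $b$ on $x_i$, and every other preactivation on the data tends to $-\infty$. The derivatives of the preactivations with respect to the parameters do not depend on $K$. Hence every derivative of $r$ at this point converges, as $K\to\infty$, to the corresponding derivative of $r^0$. Here $a_l$ is the output weight of neuron $l\in\{2i-1,2i\}$, and
$$u_l=(x_i\cdot\Delta w_l+\Delta b_l)/\sqrt2,$$
where $\Delta w_l$ and $\Delta b_l$ are the changes in its input weights and bias. These coordinates are orthonormal because $\|x_i\|=1$.

In case (ii) with several hidden layers, we use the earlier layers to encode $x_i$ as the basis vector $e_i$. Choose $\epsilon>0$ with $x_i\cdot x_j<1-\epsilon$ for $i\ne j$. For $i\le n$, give neuron $i$ of the first layer the preactivation $K(x_i\cdot x-1+\epsilon)$. In each subsequent hidden layer before the last, give it the preactivation $K(2z_i-1)$, where $z$ is the output of the preceding layer. Spare neurons receive $-K$.

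For large $K$, all these preactivations have modulus at least $cK$ on the data, for some $c>0$. The output of these layers on $x_i$ is thus $e_i+O(e^{-cK})$. Each of its derivatives with respect to the parameters is bounded by a power of $K$ times $e^{-cK}$. We build the last hidden layer as in case (i), with $e_i$ in place of $x_i$. The derivatives of $r$ again converge to those of $r^0$.

Finally, let $\mathcal P$ be the polynomial that Lemma 4.3 assigns to $r^0$. The derivatives of $r$ do not involve the labels, so $\mathcal P$ becomes an analytic function of the inputs and of $\theta$. It is nonzero at the points just constructed when $K$ is large. Its zero set $\mathcal Z$ therefore has measure zero.

Consider the map $((x_i)_i,\theta)\mapsto((x_i)_i,(f_\theta(x_i))_i)$, whose fiber over a dataset is its set of interpolating minima. By Sard's theorem, almost every dataset is a regular value, and then all these minima are regular. By Fubini's theorem in countably many submersion charts, for almost every dataset $\mathcal Z$ meets the fiber $M$ in a null subset of $M$. Every stable minimum is then a limit of stable minima with $\mathcal P\ne0$. The model is obstructed there, and Lemma 2.1 applies. ∎

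## 7 Related work

**Backward error analysis:** The modified loss is due to Barrett and Dherin (2021), building on the theory in Hairer et al. (2006). Smith et al. (2021) extended it to stochastic gradient descent. Miyagawa (2022) and Rosca et al. (2023) study higher-order modified flows, while Cohen et al. (2024) and Regis and Chewi (2026) model the edge of stability. These works construct particular flows. Our negative results concern all Euclidean gradient flows at once.

**Limit maps and flat minima:** The differentiability of limit maps goes back to Falconer (1983), and Li et al. (2022) used it to study implicit regularization. The drift of gradient descent toward flatter minima is known, with quantitative results by Beneventano and Woodworth (2025), Hofmann (2026), and MacDonald and Vidal (2026). The first formula of Remark 3.2 is an instance of it.

**Impossibility results:** Razin and Cohen (2020) and Vardi and Shamir (2021) show that the selected solution need not minimize a norm, or any informative function, among the interpolating solutions. Our question is different: the modified loss vanishes on all these solutions, and selects among them through its dynamics.

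**Lie brackets:** Lemma 2.1 is the classical integrability argument behind the theorems of Frobenius and Chow. Marcotte et al. (2023) use brackets to count conservation laws of gradient flow. Yi and You (2026) treat finite steps, and also pass from one example to generic weights. They bracket the update directions of a family of losses. We fix one loss and bracket the directions orthogonal to its basins.

**Moreau envelopes:** The envelope (3) and the identities (4) are classical (Moreau, 1965; Lasry and Lions, 1986). The same envelope appears as a relaxation of sharpness-aware minimization (Möllenhoff and Khan, 2023). To our knowledge, its accuracy as a predictor of the limit of gradient descent, and the optimality of that accuracy, are new.

## 8 Discussion

We can now say how far a loss can account for the minimum selected by gradient descent: (i) IGR is the first-order part of a closed-form loss whose error is $O(h^2\delta^3)$; (ii) this error is in general unavoidable; (iii) an exact loss exists when there is one more parameter than there are data points; and (iv) with any further overparameterization it generically does not exist. None of this conflicts with the first-order theorem of Barrett and Dherin.

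Our results concern full-batch gradient descent on least squares near stable minima, and the quantitative lower bound is proved for one data point. It would be interesting to find the analogue of $\Omega$ for many data points and for momentum. We also leave open how well a loss can approximate $\Pi$ in the uniform norm, where the error is not weighted by $\delta^{-3}$.

## A Appendix

### A.1 Regularity of the limit map

**Lemma A.1.** *Let $p$ be a regular minimum with $h_0\lambda(p)<2$. There is a ball around $p$ on which, for every $0<h\le h_0$, the iterates $G^k$ converge with all their derivatives to an analytic map $\Pi$ into $M$. Its third derivatives are bounded uniformly in $h$. For $q\in M$ in this ball, $\Pi(q)=q$ and $D\Pi(q)$ is the orthogonal projection onto $T_qM$.*

*Proof.* Extend $r$ holomorphically to a complex ball around $p$, and write $J=Dr$. As long as a step stays in the ball,
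$$r(G(\theta))=\big(I-h\bar JJ(\theta)^{\mathsf T}\big)r(\theta),$$
where $\bar J$ is the average of $J$ along the step. The real symmetric matrix $J(p)J(p)^{\mathsf T}$ has spectrum in $(0,2/h_0)$. So there is $c>0$ with $\|I-hJ(p)J(p)^{\mathsf T}\|\le1-2ch$ for all $h\le h_0$. After shrinking the ball, we obtain $\|r(G(\theta))\|\le(1-ch)\|r(\theta)\|$.

Each step has length $O(h\|r\|)$, so the whole orbit has length $O(\|r(\theta)\|)$, uniformly in $h$. Orbits starting in a smaller ball therefore stay in the larger one and converge uniformly. The theorems of Weierstrass and Cauchy give analyticity, convergence of the derivatives, and the bounds. Finally, $D\Pi(q)=\lim_k(I-hJ(q)^{\mathsf T}J(q))^k$ is the orthogonal projection onto $\ker J(q)$. ∎

### A.2 Geometry of the obstruction

In this section $n=1$. We write $\theta=q+tN(q)$ with $q\in M$ and $N=\nabla r/\|\nabla r\|$, so that $\delta=|t|$. Let $S=DN$ be the shape operator of $M$. We use the metric to identify tangent vectors with one-forms.

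By Lemma A.1, $\Pi(q+tN)-q=O(t^2)$. Since $\Pi$ takes values in $M$, the normal part of this difference is $O(t^4)$. So
$$\Pi=q+t^2A(q)+t^3B(q)+O(t^4),\qquad A,B\in T_qM .$$

Let $F=\frac12f_2t^2+\frac16f_3t^3+O(t^4)$ be admissible. In these coordinates the metric is $dt^2$ in the normal direction and $(I+tS)^2$ along $M$. Hence $D\Pi\,\nabla F=\partial_tF\,\partial_t\Pi+(I+tS)^{-2}\nabla_MF+O(t^4)$, that is,
$$D\Pi\,\nabla F=t^2\big(2f_2A+\tfrac12\nabla_Mf_2\big)+t^3\big(3f_2B+f_3A+\tfrac16\nabla_Mf_3-S\nabla_Mf_2\big)+O(t^4). \tag{A.1}$$

We first apply this to $U$. Put $\nu=1-s/2$. Differentiating (4) shows that $D^3U$ is $D^3E$ with $(I-\frac h2H)^{-1}$ applied to each argument. On $M$ we have $D^3E[N,N,N]=3\chi\lambda^{-1/2}$. The coefficients of $U$ are therefore
$$f_2=\kappa:=\lambda/\nu,\qquad f_3=\kappa^{3/2}w,\qquad w:=3\chi\lambda^{-2}\nu^{-3/2}.$$
By (5), $D\Pi\,\nabla U=-\frac{h^2}4\kappa^3Bt^3+O(t^4)$. Comparing with (A.1) gives
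$$A=-\tfrac14\nabla_M\log\kappa,\qquad \big(3\kappa+\tfrac{h^2}4\kappa^3\big)B=-\tfrac16\kappa^{3/2}\nabla_Mw+S\nabla_M\kappa .$$
Put $\zeta=t\sqrt\kappa$. Since $h^2\kappa^2/(12+h^2\kappa^2)=s^2/(4Q)$, we obtain
$$D\Pi\,\nabla U=\tfrac16\zeta^3\omega+O(t^4),\qquad \omega=\frac{s^2}{4Q}\big(dw-6\kappa^{-3/2}S\nabla_M\kappa\big). \tag{A.2}$$

Next, we express $\omega$ in terms of $r$. Write $v=\nabla r$ and $R=\nabla^2r$. Then $S$ is the tangential part of $\lambda^{-1/2}R$, and
$$\nabla_M\lambda=2Rv-2\chi v/\lambda,\qquad d\chi=\tau+2R^2v\quad\text{on }TM.$$
It follows that $S\nabla_M\lambda=\lambda^{-1/2}(d\chi-\tau-\chi\,d\lambda/\lambda)$. Using $d\kappa=\nu^{-2}d\lambda$, we find
$$\omega=\frac{3h^2}{4Q\nu^{3/2}}\Big[(2-s)\tau+(s-1)\,d\chi+\frac{h(2s-1)}{2(2-s)}\chi\,d\lambda\Big].$$
The logarithmic derivative of $Q^{-1}\nu^{-3/2}$ with respect to $s$ is $\ell=(7s^2-23s+21)/(2(2-s)Q)$. It satisfies
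$$(2-s)\ell-1=\frac{5s^2-17s+15}{2Q},\qquad (s-1)\ell+1-\frac{2s-1}{2(2-s)}=-\frac{3s^2-7s+3}{2Q}.$$
Taking the exterior derivative, with $ds=h\,d\lambda$, therefore gives
$$d\omega=\frac{3h^2}{8Q^2\nu^{3/2}}\,\Omega . \tag{A.3}$$

*Proof of Theorem 4.2(b).* Along the flow of an admissible $F$ we have $\dot t=-f_2t+O(t^2)$ and $\dot q=O(t^2)$. So if $D\Pi\,\nabla F=t^jZ(q)+O(t^{j+1})$, then (2) gives
$$\Pi^F-\Pi=-\frac{t^jZ}{jf_2}+O(t^{j+1}).$$
With $j=2$, Equation A.1 and the value of $A$ yield
$$\Pi^F-\Pi=-\tfrac14t^2\,\nabla_M\log(f_2/\kappa)+O(t^3). \tag{A.4}$$

We may take $V$ connected. If $f_2/\kappa$ is not constant on $V$, the supremum in the theorem is infinite. Otherwise we rescale $F$ so that $f_2=\kappa$, which does not change $\Pi^F$. Write $f_3=\kappa^{3/2}(w+\psi)$. Then (A.1) and (A.2) give $D\Pi\,\nabla F=\frac16\zeta^3(\omega+d\psi)+O(t^4)$, and so
$$\Pi^F-\Pi=-\tfrac1{18}\sqrt\kappa\,t^3(\omega+d\psi)+O(t^4).$$

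Since $d\tau(p)\ne0$, Stokes' theorem provides a loop $\gamma$ in $V$ with $\oint_\gamma\tau\neq0$. As $h\to0$, we have $\omega=\frac{h^2}4(2\tau-d\chi)+O(h^3)$. Hence, for every $\psi$,
$$\oint_\gamma(\omega+d\psi)=\frac{h^2}2\oint_\gamma\tau+O(h^3),$$
with a remainder that does not depend on $\psi$. At some point of $\gamma$, the norm of $\omega+d\psi$ is therefore at least a fixed multiple of $h^2$. Since $\kappa\ge\lambda>0$, this proves the claim. ∎

### A.3 Brackets of horizontal fields

We return to general $n$, with $m-n\ge2$. Let $(q,\zeta_1,\dots,\zeta_n)$ be analytic coordinates near $p$ in which $M=\{\zeta=0\}$. Let $\partial_1,\partial_2$ be two coordinate fields on $M$.

**Lemma A.2.** *Suppose that analytic functions $U_i=\frac12\zeta_i^2+O(\delta^3)$ and one-forms $\omega_i$ on $M$ satisfy*
$$D\Pi\,\nabla U_i=\tfrac16\zeta_i^3\omega_i+O(\delta^4),\qquad i=1,\dots,n.$$
*Put $W_i=d\omega_i(\partial_1,\partial_2)$. If the Wronskian $\det(\partial_1^{\,j}W_i)_{0\le j<n,\;1\le i\le n}$ is nonzero at $p$, the model is obstructed at $p$.*

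*Proof.* For $a=1,2$, let $X_a$ be the horizontal field that $D\Pi$ maps to $\partial_a$. It agrees with $\partial_a$ on $M$, so it preserves the order of vanishing along $M$. It also has the form $X_a=D\Pi^{\mathsf T}(\partial_a+O(\delta))$. Thus
$$X_aU_i=\tfrac16\zeta_i^3\,\omega_i(\partial_a)+O(\delta^4).$$
In particular $X_a(\zeta_i^2)=O(\delta^3)$, and so $X_a(\zeta_i^3)=\frac32\zeta_iX_a(\zeta_i^2)=O(\delta^4)$. For every analytic function $\varphi(q)$, it follows that
$$X_a\big(\zeta_i^3\varphi+O(\delta^4)\big)=\zeta_i^3\,\partial_a\varphi+O(\delta^4).$$

Put $Z_0=[X_1,X_2]$ and $Z_{j+1}=[X_1,Z_j]$. The last two displays give $Z_0U_i=\frac16\zeta_i^3W_i+O(\delta^4)$. Because $\partial_1$ and $\partial_2$ commute, each $Z_j$ maps $X_1U_i$ to $O(\delta^4)$. By induction,
$$Z_jU_i=\tfrac16\zeta_i^3\,\partial_1^{\,j}W_i+O(\delta^4).$$

At the point $q=p$, $\zeta=(\epsilon,\dots,\epsilon)$, the determinant of $(Z_jU_i)$ is $6^{-n}\epsilon^{3n}$ times the Wronskian, plus $O(\epsilon^{3n+1})$. So $Z_0,\dots,Z_{n-1}$ are independent there for small $\epsilon\neq0$. They are tangent to the basins, since $D\Pi$ maps them to brackets of commuting fields. The basins have dimension $n$, so these fields and the horizontal vectors span $\mathbb R^m$.

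Finally, each $X_a$ is a combination, with analytic coefficients, of the gradients of the components of $\Pi$. The $Z_j$ therefore lie in the span of those gradients and their iterated brackets. ∎

*Proof of Theorem 4.2(a).* By (A.3), we can choose $\partial_1,\partial_2$ with $d\omega(\partial_1,\partial_2)\neq0$ at $p$. Equation A.2 then gives the hypothesis of Lemma A.2 with $n=1$ and $U_1=U$. ∎

### A.4 An obstructed model with two spare parameters

Unused parameters add only horizontal directions, so for Theorem 4.4 it is enough to treat $m=n+2$. Choose $\rho>0$ with $h\rho^2<2$. With parameters $q=(\alpha,\beta)$ and $z\in\mathbb R^n$, let
$$r_i=(\rho+\alpha)z_i+\alpha^{i-1}\beta z_i^2,\qquad i=1,\dots,n.$$
The origin is a stable regular minimum. Near it, $M=\{z=0\}$, which we identify with the $q$-plane.

First consider $r_i$ alone, as a model in the three parameters $(q,z_i)$. Write $U_i$ and $\omega_i$ for its resummed loss and its one-form, and $q+R_i(q,z_i)$ for its limit map, where $R_i=O(z_i^2)$. For this model,
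$$\lambda=(\rho+\alpha)^2,\qquad\chi=2\lambda\alpha^{i-1}\beta,\qquad\tau=2\lambda\,d(\alpha^{i-1}\beta).$$
Hence $\lambda\,d\tau=d\lambda\wedge\tau=d\lambda\wedge d\chi$, and (6) reduces to $\Omega=6(2-s)\,d\tau$. By (A.3),
$$d\omega_i=g(\alpha)\,\alpha^{i-1}\,d\alpha\wedge d\beta,$$
where $g$ does not depend on $i$ and $g(0)\ne0$.

Now consider the full model. One step changes each $z_i$ to the same value $z_i'$ as in the $i$-th model. It changes $q$ by $\sum_iD_i$, where $D_i=O(z_i^2)$ is the change in the $i$-th model. Invariance of the separate limit maps says that
$$D_i+R_i(q+D_i,z_i')=R_i(q,z_i).$$
Replacing $q+D_i$ by $q+\sum_lD_l$ costs $O(|z|^4)$. So $\Psi=q+\sum_iR_i$ satisfies $\Psi\circ G=\Psi+O(|z|^4)$. Summing along the orbit, on which $|z|$ decays geometrically, gives $\Pi=\Psi+O(|z|^4)$.

For $l\ne i$ we have $DR_l\,\nabla U_i=\partial_qR_l\,\nabla_qU_i=O(|z|^4)$. By analyticity, $D(\Pi-\Psi)=O(|z|^3)$, while $\nabla U_i=O(|z|)$. Equation A.2 for the $i$-th model thus gives
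$$D\Pi\,\nabla U_i=\tfrac16\zeta_i^3\omega_i+O(|z|^4),\qquad \zeta_i=z_i\sqrt\kappa .$$
The Wronskian matrix of the functions $W_i=g(\alpha)\alpha^{i-1}$ at $\alpha=0$ is triangular, with diagonal entries $(i-1)!\,g(0)\neq0$. By Lemma A.2, the model is obstructed at the origin. This completes the proof of Theorem 4.4. ∎
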